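# The Value of Event Triggers in Agent-Supervisor Optimization with Bounded Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with private costs minimize a convex objective whose coupling term can be sensed, by a supervisor, only at the current physical state. We ask how many broadcasts they need if the objective may never rise by more than a given tolerance, and how many are saved by letting agents trigger them. For $n$ agents we prove upper and lower bounds that match up to logarithms. The number grows as $n^{1/2}$ without triggers and as $n^{1/3}$ with deterministic triggers, until it reaches that of gradient descent. Randomized triggers remove the dependence on $n$ and, in large networks, match a planner who knows every private cost up to a constant factor. When the tolerance equals the target accuracy, their optimal count exceeds Nesterov's bound by exactly the square root of a logarithm.

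## I. Introduction

When an optimization algorithm runs on a physical network, the network pays for every state it visits. Srivastava, Cavraro, and Cortés [1] give a coordination scheme suited to this situation. Any agent may request a broadcast of the coupling gradient, the state stays feasible, and the objective never increases. They prove convergence but do not bound the number of broadcasts needed for a given accuracy. Momentum is the usual way to reduce such a count. However, it causes overshoot, and the size of the overshoot depends on the speed of the whole network, which no agent observes. This paper determines how many broadcasts are necessary under a limit on the overshoot, and what the right to trigger is worth.

*Literature Review:* For an $L$-smooth coupling and initial distance $R$, accuracy $\varepsilon$ takes $\Theta(\sqrt{LR^2/\varepsilon})$ gradients in high dimension if the query points are unrestricted [2], [3]. Monotone accelerated methods [4] control the objective at their outputs, but not at the points where they sample gradients. Transient growth of accelerated methods on quadratics is studied in [5]. For gradient descent, acceleration requires long steps [6, Sec. 6.1.1], and long steps can overshoot [7]. Event-triggered accelerated flows [8] preserve the decay of a Lyapunov function through triggers that use the entire state. To our knowledge, no earlier work determines the complexity under an overshoot limit, even for a centralized algorithm.

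We borrow several tools. Our iteration orders the proximal and gradient steps as in [9], [10]. Energy and distance recursions for inertial methods go back at least to [11], and Lyapunov functions anchored at the final iterate appear in [12]. Our randomized test is a one-bit version of sum estimation by exponential clocks [13]. Our last lower bound combines local smoothing of a maximum [14] with geometrically separated scales, which produce a $\sqrt{\log}$ factor for the path length of gradient descent in [15].

*Statement of Contributions:* Let $\delta\le\varepsilon$ be the tolerated overshoot, and set $M=LR^2/\varepsilon$ and $Q=LR^2/\delta$. We obtain the following optimal numbers of broadcasts.

| Coordination | Broadcasts | Tight up to |
|---|---|---|
| Time-triggered, even if randomized | $\min\{M,\sqrt{nQ}\}$ | $\log M$ |
| Deterministic triggers | $\min\{M,\sqrt Q+(nQ)^{1/3}\}$ | $\log^{2/3}M$ |
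| Randomized triggers, or centralized ($n\ge M$) | $\sqrt{Q\log(1+M^2/Q)}$ | a constant |

The upper bounds rest on a speed estimate for momentum dynamics. It shows that checking one sum of locally known numbers certifies an arbitrarily long stretch of motion. The three kinds of coordination differ in how cheaply they can check this sum. Our protocols are anytime feasible, have a minimum inter-event time, and allow nonsmooth local costs. The triggered ones need neither $R$ nor $\varepsilon$.

## II. Preliminaries

We use the Euclidean norm and, unless a base is shown, natural logarithms. The symbols $c$, $C$, $O(\cdot)$, and $\Theta(\cdot)$ involve only positive universal constants.

*Smooth Convex Functions:* Let $g$ be convex with $1$-Lipschitz gradient, and let $e=\nabla g(x)-\nabla g(u)$. By [3, Thm. 2.1.5],
$$g(x)-g(u)\le\langle\nabla g(x),x-u\rangle-\tfrac12\|e\|^2,\qquad \langle e,x-u\rangle\ge\|e\|^2. \tag{1}$$
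We write $\hat u=u-\nabla g(u)$. By (1), the map $u\mapsto\hat u$ is nonexpansive.

*Proximal Maps and Envelopes:* The following facts are standard [16]. For a closed proper convex $f$, the map $\operatorname{prox}_f(z)=\arg\min_x\{f(x)+\frac12\|x-z\|^2\}$ is nonexpansive, and $z-\operatorname{prox}_f(z)\in\partial f(\operatorname{prox}_f(z))$. For a closed proper convex $\phi$, the envelope
$$x\mapsto\min_u\{\phi(u)+\tfrac14\|x-u\|^2\} \tag{2}$$
is convex. Its gradient is $\frac12$-Lipschitz and equals $\frac12(x-u)$, where $u$ attains the minimum. If $\phi$ is $G$-Lipschitz, then $\|x-u\|\le2G$.

## III. Problem Formulation

Starting from $x(0)\in\mathcal X=\prod_i\mathcal X_i$, the network seeks to solve
$$\min_{x\in\mathcal X}\;F(x)=f(x)+g(x),\qquad f(x)=\sum_{i=1}^nf_i(x_i).$$

**Assumption 1** *(Instances):* Each $\mathcal X_i$ is a nonempty closed interval on which $f_i$ is convex and continuous, and $f=+\infty$ outside $\mathcal X$. The function $g:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient. The minimum $F^*$ is attained.

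Agent $i$ knows $f_i$, $\mathcal X_i$, and its own state. At each broadcast time $t_k$, starting with $t_0=0$, the supervisor measures $g$ and $\nabla g$ at $x(t_k)$ and may announce everything it knows. From its own data and the past broadcasts, each agent then chooses a continuous path in $\mathcal X_i$ and a request time in $(t_k,\infty]$. The supervisor chooses a finite deadline.

The earliest of these times is $t_{k+1}$. Ties go to the lowest index, with the deadline last. The agent that causes the broadcast is *heard*, meaning that the supervisor learns its identity. Our lower bounds remain valid if a heard agent discloses all its data. This is the sensing-based scenario of [1], with arbitrary measurable rules. We compare four classes of protocols.

(i) *Time-triggered* (tt): agents make no requests. Randomization is allowed.

(ii) *Deterministic triggers* (det): requests are allowed, and randomization is not.

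(iii) *Randomized triggers* (rand): both are allowed.

(iv) *Centralized* (cen): a randomized planner knows all $f_i$ and $\mathcal X_i$ and steers all agents. It learns about $g$ only through the measurements at the times $t_k$.

For a class $\diamond$, let $N_\diamond$ be the least $N$ for which some protocol in the class has the following properties.

- **(P1)** On every instance, $F(x(t))\le F(x(s))+\delta$ whenever $s\le t$.
- **(P2)** On every instance with a minimizer $x^*$ such that $\|x(0)-x^*\|\le R$, we have $F(x(t))\le F^*+\varepsilon$ for all $t\ge t_N$.

A randomized protocol must satisfy each property with probability at least $9/10$ on each instance. Protocols may depend on $n,L,R,\varepsilon,\delta$. Note that (P1) is a safety requirement, so it must hold even if $R$ underestimates the distance to the optimizer.

Dividing $F,\varepsilon,\delta$ by $L$, we take $L=1$. We assume $0<\delta\le\varepsilon\le2^{-12}R^2$, that is, $Q\ge M\ge2^{12}$.

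## IV. Momentum Dynamics with Bounded Overshoot

In this section and the next, $k$ counts steps of the iteration
$$w^k=x^k-\nabla g(x^k),\qquad x^{k+1}=\operatorname{prox}_f(w^k+p^k), \tag{3}$$
where $p^k$ is a momentum term. Given $p_i^k$ and the broadcast value $\nabla_{x_i}g(x^k)$, agent $i$ computes $x_i^{k+1}$ locally. It moves there at constant velocity in one time unit, and the supervisor then broadcasts again. The state is always feasible.

Let $\zeta=w^k+p^k-w^{k+1}$, so that $\zeta-\nabla g(x^{k+1})\in\partial f(x^{k+1})$. For $u\in\mathcal X$ and $e=\nabla g(x^{k+1})-\nabla g(u)$, (1) gives
$$F(x^{k+1})-F(u)\le\langle\zeta,w^{k+1}-\hat u+e\rangle-\tfrac12\|e\|^2. \tag{4}$$
Maximizing the right-hand side over $e$ yields
$$F(x^{k+1})-F(u)\le\tfrac12\|w^k+p^k-\hat u\|^2-\tfrac12\|w^{k+1}-\hat u\|^2. \tag{5}$$

**Proposition IV.1** *(Small momentum gives small overshoot):* If $\|p^k\|^2\le\delta$ for all $k$, and $\|p^k\|\le\|w^k-w^{k-1}\|$ for $k\ge1$, then (P1) holds.

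*Proof:* By (5) with $u=x^k$, the sequence $F(x^k)+\frac12\|p^k\|^2$ is nonincreasing. Hence $F(x^l)\le F(x^{k+1})+\delta/2$ for $l>k$.

Let $d=x^{k+1}-x^k$ and $y=x^k+sd$ with $s\in[0,1]$. Using $p^k-d-\nabla g(x^k)\in\partial f(x^{k+1})$ and integrating $\nabla g$ from $y$ to $x^{k+1}$, we get
$$
\begin{aligned}
F(x^{k+1})-F(y)&\le(1-s)\langle p^k-d,d\rangle+\tfrac{1-s^2}{2}\|d\|^2\\
&=(1-s)\langle p^k,d\rangle-\tfrac{(1-s)^2}{2}\|d\|^2\le\tfrac\delta2 .
\end{aligned}
$$
So every iterate after $y$ has value at most $F(y)+\delta$. Convexity extends this bound to the whole path after $y$. ∎

A *phase* runs (3) from rest with constant friction $\gamma=1/W$, where $W\in\{1,2,4,\dots\}$. Precisely, we reset $k$ to $0$, put $w^{-1}=w^0$ and $\beta=1-\gamma$, and use
$$m^k=w^k-w^{k-1},\qquad p^k=\beta m^k.$$
For a comparison point $u\in\mathcal X$, define
$$K_k=\|m^k\|^2,\quad h_k=\tfrac12\|w^k-\hat u\|^2,\quad \eta_k=h_{k-1}-h_k,\quad E_k=F(x^k)-F(u)+\tfrac\beta2K_k .$$
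We write $E_k^*$ for $E_k$ when $u=x^*$. Note that $K_0=\eta_0=0$ and
$$\langle w^k-\hat u,m^k\rangle=\tfrac12K_k-\eta_k. \tag{6}$$

**Lemma IV.2** *(Dissipation inequalities):* Within a phase, for every $u\in\mathcal X$,
$$E_{k+1}\le E_k-\gamma K_{k+1}, \tag{7}$$
$$E_{k+1}\le\eta_{k+1}-\beta\eta_k+\beta K_k+\tfrac\beta2K_{k+1}. \tag{8}$$

*Proof:* Apply (4) with $u=x^k$. Here $\zeta=-\gamma m^{k+1}-\beta v$ with $v=m^{k+1}-m^k$, and $\langle m^{k+1},e\rangle\ge0$ by (1). Therefore
$$F(x^{k+1})-F(x^k)\le-\gamma K_{k+1}-\tfrac\beta2(K_{k+1}-K_k)-\tfrac\beta2\|v+e\|^2,$$
which gives (7). For (8), expand (5), substitute (6), and use $\beta+\beta^2\le2\beta$. ∎

The next result is our main tool. Its first part holds uniformly in the length of the phase.

**Proposition IV.3** *(Speed bounds):* The following hold within a phase.

(i) If $\sigma\ge0$ and $F(x^0)-F(u)\le6\gamma\sigma\|w^0-\hat u\|+8\sigma^2$ for all $u\in\mathcal X$, then $\|p^T\|^2\le124\sigma^2$ for all $T$.

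(ii) If $0\le k<T$, then $K_T\le18E_k^*/(\gamma(T-k))$.

*Proof:* Suppose first that $\beta=0$. Then (i) is trivial. The map $w^k\mapsto w^{k+1}$ is nonexpansive, so $K_1\ge K_2\ge\cdots$, and (ii) follows by summing (7).

Now let $\beta\ge\frac12$. Take $u=x^T$ and $\tau_k=T-k+3/\gamma$, and define
$$\Phi_k=\frac{E_k}{\tau_k}+\frac{\beta K_k-\beta\eta_k-\gamma h_k}{\tau_k(\tau_k-1)},\qquad0\le k\le T.$$
We claim that $\Phi_k$ is nonincreasing. With $\tau=\tau_{k+1}$, write
$$\frac{E_{k+1}}{\tau}=\frac{E_{k+1}}{\tau+1}+\frac{E_{k+1}}{\tau(\tau+1)} .$$
Bound the first term by (7) and the second by (8). Collecting terms gives
$$(\tau-1)\tau(\tau+1)(\Phi_{k+1}-\Phi_k)\le2Ah_k-2(A+\gamma)h_{k+1}-BK_{k+1},$$
where $A=\gamma\tau-1>0$ and $B=\gamma\tau(\tau-1)-\frac\beta2(3\tau+1)$. By Young's inequality,
$$2Ah_k\le2(A+\gamma)h_{k+1}+\frac{A(A+\gamma)}{\gamma}K_{k+1}.$$
The claim follows because $\gamma\tau\ge3$ and
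$$\gamma B-A(A+\gamma)=\tfrac\beta2(\gamma\tau-2-\gamma)\ge0 .$$

At the final index, $h_T=0$, $\eta_T=K_T/2$, and $E_T=\beta K_T/2$. Consequently
$$\tfrac16\beta\gamma K_T\le\Phi_T\le\Phi_k\qquad(0\le k\le T). \tag{9}$$

For (i), put $y=\|w^0-w^T\|/\tau_0$. The hypothesis gives
$$\Phi_0\le6\gamma\sigma y-\tfrac\gamma2y^2+\tfrac83\gamma\sigma^2\le\tfrac{62}3\gamma\sigma^2 .$$
Hence $\|p^T\|^2\le\beta K_T\le124\sigma^2$.

For (ii), (6) and Young's inequality give $\beta K_k-\beta\eta_k-\gamma h_k\le\beta K_k/(2\gamma)$. Since $\gamma(\tau_k-1)\ge2$ and $F(x^T)\ge F^*$, we obtain $\Phi_k\le3E_k^*/(2\tau_k)$. Now use (9) and $\beta\ge\frac12$. ∎

The hypothesis of (i) can be verified from recent motion. For $T\ge W$, let
$$Z_T=K_{T-W}+K_T+\gamma\sum_{k=T-W+1}^TK_k .$$
Each $K_k$ is a sum over agents. Thus $Z_T=\sum_iz_i$, where $z_i\ge0$ is known to agent $i$.

**Proposition IV.4** *(Separable certificate):* With $\sigma=\sqrt{Z_T}$, every $u\in\mathcal X$ satisfies
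$$F(x^T)-F(u)\le3\gamma\sigma\|w^T-\hat u\|+8\sigma^2 .$$

*Proof:* Put $a=T-W$ and $\rho=\|w^T-\hat u\|+2W\sigma$. Each of $\|m^a\|$, $\|m^T\|$, and $\gamma\sum_{k=a+1}^T\|m^k\|$ is at most $\sigma$. Hence $\|w^k-\hat u\|\le\rho$ for $a-1\le k\le T$, and $|\eta_k|\le\rho\|m^k\|$ for $a\le k\le T$.

Sum (8) over $k=a,\dots,T-1$. Since $E_k$ is nonincreasing,
$$WE_T\le\gamma\sum_{k=a+1}^T\eta_k+\beta(\eta_T-\eta_a)+\tfrac32W\sigma^2\le3\sigma\rho+\tfrac32W\sigma^2 .$$
Dividing by $W$ gives the result. ∎

## V. Coordination Protocols

All our protocols run phases $j=0,1,\dots$ with $W=2^j$, each starting where the previous one stopped. The *checkpoints* of a phase are the step counts $T=32W,64W,128W,\dots$. Phase $j$ can end only at a checkpoint, which we denote by $T_j$. Let
$$\theta=\delta/128,\qquad J=\max\{1,\lceil\log_2(M/\sqrt Q)\rceil\}.$$
Since $Q\ge M$, we have $J=O(\log M)$ and $\sum_{j<J}32\cdot2^j\le64\sqrt M\le64\sqrt Q$.

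**Proposition V.1** *(Properties of the phases):*

(i) In phase $j+1$, $\|p^k\|^2\le124Z_{T_j}$ for all $k$. Hence (P1) holds if every completed phase ends with $Z_{T_j}\le\theta$.

(ii) Suppose $\|x(0)-x^*\|\le R$. Then $T^2Z_T\le432R^2$ at every checkpoint. Moreover, there are $D_j\ge0$ with $\sum_jD_j\le R^2/2$ such that $T^2Z_T\le1728D_j$ at every checkpoint $T\le T_j$ of a completed phase $j$.

(iii) Suppose $\|x(0)-x^*\|\le R$ and every completed phase ends with $Z_{T_j}\le\theta$. Then $F-F^*\le\varepsilon$ holds permanently once either $J$ phases or $\lceil4M\rceil$ steps are completed.

*Proof:* Part (i) follows from Propositions IV.4, IV.3(i), and IV.1, because the friction halves between phases and phase $0$ has no momentum.

For (ii), take $u=x^*$ in phase $j$. Solve the recursion (8) for $\eta_k$ and sum. Using $\gamma\sum_kK_k\le E_0^*$, which follows from (7), we obtain for every $T$
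$$h_T+\frac1\gamma\sum_{k=1}^T(1-\beta^{T-k+1})E_k^*\le h_0+\frac{3\beta}{2\gamma^2}E_0^*=:P_j . \tag{10}$$
At a checkpoint $T$, let $D(T)=\frac1{4\gamma}\sum_{k=1}^{T-W}E_k^*$. Since $\beta^W\le\frac12$, (10) gives $h_T+2D(T)\le P_j$. Since $T-W\ge31W$, we also have $D(T)\ge6E_T^*/\gamma^2$. With $D_j=D(T_j)$, it follows that
$$P_{j+1}\le h_{T_j}+6E_{T_j}^*/\gamma^2\le P_j-D_j .$$
In phase $0$ we have $\beta=0$, so $P_0\le R^2/2$. Thus $\sum_jD_j\le R^2/2$, and $D(T)\le R^2/4$ at every checkpoint.

By Proposition IV.3(ii), $K_k\le72E_{T/2}^*/(\gamma T)$ for $T-W\le k\le T$. Therefore
$$T^2Z_T\le216\,TE_{T/2}^*/\gamma\le1728\,D(T).$$
This proves (ii), because $D(T)$ is nondecreasing in $T$.

For (iii), note that $E^*$ is nonincreasing along the entire run, including at restarts. It therefore bounds all later errors. At the start of phase $J$ we have $\|w^0-\hat x^*\|^2\le2P_J\le R^2$. Proposition IV.4 then bounds $E_0^*$ by
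$$6\cdot2^{-J}\sqrt\theta\,R+8\theta\le\frac{6\varepsilon}{\sqrt{128}}+\frac\delta{16}<\varepsilon .$$
Finally, the sum of $E^*$ over the steps of a completed phase is at most $8D_j$. Over the current phase it is at most $P_j$, by (10). The total is at most $8P_0\le4R^2$, so $E^*\le4R^2/S$ after $S$ steps. ∎

It remains to ensure that $\sum_iz_i\le\theta$ before a phase ends. Without triggers, the agents wait long enough and each keeps to a fixed share of the tolerance.

**Proposition V.2** *(Time-triggered coordination):* $N_{\rm tt}\le C\min\{M,J\sqrt{nQ}\}$.

*Proof:* End each phase at its first checkpoint $T\ge256\sqrt{nQ}$. Let each agent clip $p_i^k$ to $[-\sqrt{\delta/n},\sqrt{\delta/n}]$. Proposition IV.1 gives (P1) on every instance.

If $\|x(0)-x^*\|\le R$, the unclipped run has $Z_{T_j}\le\theta/n$ by Proposition V.1(ii). It therefore has $\|p^k\|^2\le\delta/n$ by Proposition V.1(i), and clipping never acts. Since $T_j\le32\cdot2^j+512\sqrt{nQ}$, Proposition V.1(iii) gives the bound. ∎

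With triggers, the agents hold their states at each checkpoint and run a test, which ends the phase if it accepts. Every round of a test counts as a broadcast.

The *deterministic test* at checkpoint $T$ has $\nu=\min\{n,T\}$ rounds. In each round, every agent not yet heard in this test makes a request after a delay of $1+1/(1+z_i)$, and the deadline is $3$. The delays reveal the $\nu$ largest values $z_i$. Let $\bar Z$ be $n/\nu$ times their sum. The test accepts if $\bar Z\le\theta$.

**Proposition V.3** *(Deterministic triggers):* $N_{\rm det}\le C\min\{M,\sqrt{JQ}+(J^2nQ)^{1/3}\}$.

*Proof:* We have $Z_T\le\bar Z\le(n/\nu)Z_T$. Acceptance thus implies $Z_T\le\theta$, which gives (P1). Rejection implies $Z_T>\theta\min\{1,T/n\}$, so every phase ends, by Proposition V.1(ii).

Either $T_j=32\cdot2^j$, or the test at $T_j/2$ rejected. In the second case, Proposition V.1(ii) gives
$$T_j\le C\big(\sqrt{D_j/\delta}+(nD_j/\delta)^{1/3}\big).$$
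Sum over $j<J$, using Hölder's inequality and $\sum_jD_j\le R^2/2$. Since checkpoints double, at any time the number of test rounds is at most twice the number of steps. Proposition V.1(iii) completes the proof. ∎

The *randomized test* has a failure parameter $\alpha\in(0,1)$. The $q$-th test of the run has $\nu_q=\lceil30\log(2q^2/\alpha)\rceil$ rounds. In each round, agent $i$ independently makes a request at delay $1$ with probability $1-e^{-z_i/\theta}$, and the deadline is $2$. The test accepts if more than half of the rounds have no request.

**Proposition V.4** *(Randomized triggers):* With probability at least $1-\alpha$, this protocol satisfies (P1), and satisfies (P2) with
$$N\le C\min\{M,\sqrt{JQ}\}+C\log^2M\,\log\frac{\log M}{\alpha}.$$
In particular, $N_{\rm rand}\le C\sqrt{Q\log(1+M^2/Q)}$ for every $n$.

*Proof:* Given the past, a round is silent with probability $e^{-Z_T/\theta}$. Call a test wrong if it accepts when $Z_T>\theta$ or rejects when $Z_T\le\theta/4$. By Hoeffding's inequality, the $q$-th test is wrong with probability at most $e^{-\nu_q/30}\le\alpha/(2q^2)$. So, with probability at least $1-\alpha$, no test is ever wrong.

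On this event (P1) holds, and the preceding argument gives $T_j\le32\cdot2^j+C\sqrt{D_j/\delta}$. Hence $C\min\{M,\sqrt{JQ}\}$ steps suffice. These steps lie in at most $J$ phases, each with $O(\log M)$ tests, which gives the second term.

For $\alpha=1/10$, the second term is $O(\sqrt M)$ and is absorbed by the first. Distinguishing whether $M\le2\sqrt Q$ shows that $\min\{M,\sqrt{JQ}\}=\Theta(\sqrt{Q\log(1+M^2/Q)})$. ∎

**Remark 1** *(Implementation):* In all three protocols, broadcasts are at least one time unit apart. The deterministic test encodes real numbers in request times. The randomized test needs only one bit per round, namely whether anyone made a request. •

**Remark 2** *(Tolerances above the accuracy):* If $\delta>\varepsilon$, take $J=\lceil\log_2\sqrt M\rceil$ in the analysis. Then $P_J\le R^2/2$ bounds the error by $4^{-J}R^2\le\varepsilon$. The same randomized protocol thus uses $O(\sqrt M+\sqrt{Q\log M})$ broadcasts. This is Nesterov's rate when $\delta\ge\varepsilon\log M$. •

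## VI. Lower Bounds on the Number of Broadcasts

From now on, $x^k=x(t_k)$ and $x^0=0$. We fix a protocol satisfying (P1) and (P2), and call its random choices the *seed*.

The obstacle to fast motion is that $g$ may curve upward just beyond the states sensed so far. Let $\psi$ be the norm or a linear functional of norm one. For $b\ge0$, the *wall* $(\psi,b)$ is the function $\frac14\max\{\psi(x)-b,0\}^2$. It is the envelope (2) of the indicator of $\{\psi\le b\}$, so it is convex with $\frac12$-Lipschitz gradient. Given an instance and a seed, a wall is *harmless* if the run with that seed, and with the wall added to $g$, satisfies the inequality in (P1).

**Lemma VI.1** *(Hidden walls):* Consider an instance with $\nabla g$ being $\frac12$-Lipschitz and $F(0)-F^*\le\Delta$. Set
$$\ell=2N\sqrt\delta+2\sqrt{N\Delta}.$$

(i) For each seed there are $\ell_1,\dots,\ell_N\ge0$ with $\sum_k\ell_k\le\ell$ and the following property. For every $\psi$ and $k$, the set of $b$ such that $(\psi,b)$ is harmless and $k$ is the first index with $\psi(x^k)>b$ has measure at most $\ell_k$.

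(ii) For $\rho>0$, $\Pr(\max_{k\le N}\psi(x^k)\ge\rho)\le\frac1{10}+\ell/\rho$. For a deterministic protocol, $\max_{k\le N}\psi(x^k)\le\ell$.

*Proof:* Let $d_k=\max\{0,\min_{l<k}F(x^l)-F(x^k)\}$ and $\ell_k=2\sqrt{\delta+d_k}$. Since $\sum_kd_k\le\Delta$, we have $\sum_k\ell_k\le\ell$.

If $k$ is the first index with $\psi(x^k)>b$, the wall does not change the measurements at $x^0,\dots,x^{k-1}$. The run with the wall therefore also visits $x^0,\dots,x^k$. If the wall is harmless, then $\frac14(\psi(x^k)-b)^2\le\delta+d_k$. This proves (i).

On the event in (ii), the walls with $b\in[0,\rho)$ that are not harmless have measure at least $\rho-\ell$. By (P1) and Fubini's theorem, their expected measure is at most $\rho/10$, and it is zero for a deterministic protocol. This proves (ii). ∎

The next two proofs use $g=0$ and two types of agents. An *active* agent has $\mathcal X_i=[0,r]$ and $f_i(x_i)=-Gx_i$. An *idle* agent has $\mathcal X_i=\{0\}$ and $f_i=0$. Let $\psi_0(x)=n^{-1/2}\sum_ix_i$.

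**Proposition VI.2** *(Limit of time-triggered coordination):* $N_{\rm tt}\ge c\min\{M,\sqrt{nQ}\}$.

*Proof:* Take $r=R$ and $G=4\varepsilon/R$. If only agent $i$ is active, (P2) forces $x_i^N\ge3R/4$ with probability at least $9/10$. For a given seed, the path of agent $i$ does not depend on the types of the other agents. So the same holds when all agents are active.

In that instance, Markov's inequality shows that with probability at least $4/5$, at least half of the agents have $x_i^N\ge3R/4$. Then $\psi_0(x^N)\ge\frac38R\sqrt n$. Lemma VI.1(ii) with $\Delta=4n\varepsilon$ gives
$$2N\sqrt\delta+4\sqrt{Nn\varepsilon}\ge R\sqrt n/4,$$
and the claim follows. ∎

**Proposition VI.3** *(Limit of deterministic triggers):* $N_{\rm det}\ge c\min\{M,\sqrt Q+(nQ)^{1/3}\}$.

*Proof:* First let only agent $1$ be active, with $r=R$ and $G=4\varepsilon/R$. Lemma VI.1(ii) with $\psi(x)=x_1$ gives $2N\sqrt\delta+4\sqrt{N\varepsilon}\ge3R/4$. Hence $N\ge c\min\{M,\sqrt Q\}$.

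It remains to show that $N\ge cM$ or $N^3\ge cnQ$. If $N>n/4$, this follows from the bound just proved. So assume $N\le n/4$, and take $r=R/\sqrt{2N}$ and $G=4\varepsilon/(Nr)$.

We assign types while the protocol runs. After each broadcast, list the deadline, the requests of the agents already assigned, and the requests that each unassigned agent would make under each type. Select the first entry in time, breaking ties as the protocol does. If it belongs to an unassigned agent, give that agent a type that produces it.

At time $t_N$, at most $N$ agents are assigned. Every choice of types for the others produces the same broadcasts up to $t_N$. In particular, each unassigned agent has a well-defined position $x_i^N$ that it reaches if it is active.

Suppose that $N$ of these positions are at most $r/2$. Make those $N$ agents active and the other unassigned agents idle. Then $\|x^*\|\le r\sqrt{2N}=R$, while the error at $t_N$ is at least $NGr/2=2\varepsilon$. This contradicts (P2).

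Now make all unassigned agents active. At least $n-2N\ge n/2$ of them have $x_i^N>r/2$, so $\psi_0(x^N)\ge r\sqrt n/4$. Lemma VI.1(ii) with $\Delta=4n\varepsilon/N$ gives
$$2N\sqrt\delta+4\sqrt{n\varepsilon}\ge\tfrac16R\sqrt{n/N}.$$
Therefore $N^3\ge cnQ$ or $N\ge cM$. ∎

The last bound forces the state to travel $I$ orthogonal legs of length $R/\sqrt I$, one after another.

**Proposition VI.4** *(Limit of centralized coordination):* If $n\ge M$, then $N_{\rm cen}\ge c\sqrt{Q\log(1+M^2/Q)}$.

*Proof:* Let
$$I=\max\{1,\lfloor\log_4(M/\sqrt Q)\rfloor\},\qquad N_0=\sqrt I\min\{\sqrt Q,4^{-I}M\}.$$
Then $N_0=\sqrt{IQ}$ if $M\ge4\sqrt Q$, and $N_0=M/4$ otherwise. It therefore suffices to rule out $N\le10^{-4}N_0$.

*The instance.* Put $r=R/\sqrt I$ and $G_j=4^{I-j+1}\varepsilon/r$ for $1\le j\le I$. Since $4^I\le\sqrt M$ and $M\ge2^{12}$, we have $16I4^I\le M$, that is, $2G_1\le r/8$. Take $\mathcal X_i=[0,r]$ and $f_i=0$. Draw agents $i_1,\dots,i_I$ independently and uniformly, and let $g$ be the envelope (2) of
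$$\phi(u)=\max\Big\{0,\;\max_{j\le I}G_j(r-u_{i_j})\Big\}.$$
We have $0\le g\le\phi$. The point with coordinates $r$ at the drawn agents and $0$ elsewhere is thus a minimizer, of value $0$ and norm at most $R$. With $\Delta=G_1r=4^I\varepsilon$, the assumed bound on $N$ gives $\ell\le0.04\,Ir$.

*What a measurement reveals.* Suppose $x\in\mathcal X$ and $x_{i_j}\le r/2$. On the ball of radius $r/8$ about $x$, the $j$-th affine piece of $\phi$ is at least $\frac38G_jr$, while all later pieces are at most $\frac9{32}G_jr$. The minimizer in (2) lies in this ball, whether or not the later pieces are included. Hence $g(x)$ and $\nabla g(x)$ do not depend on $i_{j+1},\dots,i_I$. Moreover, $g(x)\ge\frac38G_jr>\varepsilon$.

*The legs are traveled in order.* Let $k_j$ be the first index with $x_{i_j}^k>r/2$, and let $k_0=0$. For $j\ge2$, let $H_j$ be the set of agents $i$ such that $x_i^k>r/4$ for some $k\le\min\{k_{j-1},N\}$ with $\|x^k\|\le Ir$. Then $|H_j|\le16I^2N$. By the previous paragraph, $H_j$ is determined by the seed and $i_1,\dots,i_{j-1}$. Since $I^{7/2}\le4^I$ and $n\ge M$,
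$$\Pr(i_j\in H_j\text{ for some }j\ge2)\le16I^3N/n\le0.0016 .$$

Let $\mathcal A$ be the event that $g(x^N)\le\varepsilon$, that $\max_{k\le N}\|x^k\|<Ir$, and that $i_j\notin H_j$ for all $j\ge2$. By (P2) and Lemma VI.1(ii),
$$\Pr(\mathcal A)\ge1-0.1-0.14-0.0016>0.75 .$$
On $\mathcal A$ we have $k_0<k_1<\dots<k_I\le N$. Furthermore, for each $b\in[r/4,r/2]$, coordinate $i_j$ first exceeds $b$ at an index in $(k_{j-1},k_j]$.

*Counting walls.* Consider the walls $(x_{i_j},b)$ with $1\le j\le I$ and $b\in[r/4,r/2]$. Their total measure is $Ir/4$. On $\mathcal A$ the index ranges above are disjoint, so by Lemma VI.1(i) the harmless walls have measure at most $\ell$. By (P1) and Fubini's theorem, the others have expected measure at most $Ir/40$. Hence
$$\Pr(\mathcal A)\le0.1+\frac{4\ell}{Ir}\le0.26,$$
a contradiction. ∎

## VII. Comparison of the Coordination Schemes

**Theorem VII.1** *(Optimal number of broadcasts):* Let $Q\ge M\ge2^{12}$. For every $n$,
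$$c\min\{M,\sqrt{nQ}\}\le N_{\rm tt}\le C\min\{M,\sqrt{nQ}\,\log M\},$$
$$c\min\{M,\sqrt Q+(nQ)^{1/3}\}\le N_{\rm det}\le C\min\{M,\sqrt{Q\log M}+(nQ\log^2M)^{1/3}\},$$
$$N_{\rm cen}\le N_{\rm rand}\le C\sqrt{Q\log(1+M^2/Q)} .$$
If $n\ge M$, both $N_{\rm cen}$ and $N_{\rm rand}$ are $\Theta(\sqrt{Q\log(1+M^2/Q)})$.

*Proof:* A planner can simulate any protocol. The rest follows from Propositions V.2–V.4 and VI.2–VI.4. ∎

For example, take $\delta=\varepsilon$ and $n=\lceil M\rceil$. Time-triggered coordination needs $\Theta(M)$ broadcasts. Deterministic triggers need $M^{2/3}$, up to a logarithmic factor. Randomized triggers need $\Theta(\sqrt{M\log M})$. Once $n\ge M^2$, no deterministic trigger improves on gradient descent by more than a constant factor, while the randomized count is unchanged.

**Remark 3** *(Relation to the model of [1]):* All our hard instances have linear local costs and compact constraint sets. The walls responsible for the powers of $n$ depend only on $\sum_ix_i$, as does the substation cost in the power system example of [1]. Letting $\delta\to0$ shows that every deterministic scheme with exact descent, including that of [1], needs $\Omega(M)$ broadcasts. •

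**Remark 4** *(Role of the unknown radius):* Suppose (P1) were required only when $\|x(0)-x^*\|\le R$. The protocol of Proposition V.2, without clipping and with $n$ replaced by $1$, would then need only $O(\sqrt Q\log M)$ broadcasts. The polynomial gain from triggers thus comes from certifying safety when no network-wide radius can be trusted. A bound on each agent's own range does not suffice, since $\mathcal X_i\subseteq[0,R]$ in all the hard instances. •

## VIII. Conclusions and Future Work

We have determined how the number of broadcasts in sensing-based optimization depends on the overshoot tolerance and on the kind of trigger. A count that is accelerated and independent of the network size requires both triggers and randomization. The logarithmic gaps for time-triggered and deterministic coordination remain open, as does the exact logarithm for randomized triggers when $n<M$. Other natural extensions are strongly convex costs, noisy measurements, and constraints that couple the agents.
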